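# On the Optimal Coordinates for Quadratic Approximation of Block Isotropic Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A block isotropic Gaussian field is a random skew-symmetric function $f(x,y)$ on $\mathbb R^D\times\mathbb R^D$. Jeong and Strang [1] bounded the error of its quadratic Taylor approximation. We determine how far the error can be lowered when both the quadratic and the coordinates on $\mathbb R^D$ are chosen with full knowledge of $f$. We assume $D\ge2$, a nonconstant completely monotone kernel with four finite derivatives at zero, and Gaussian inputs whose covariance has bounded condition number and trace $R^2\to0$. The Taylor polynomial has root-mean-square error $O(R^3)$. In fixed dimension, the optimal error has order $R^4$ for even $D$ and $R^3$ for odd $D$. When $RD\to\infty$, it has the fractional order $R^{7/2}$, and we compute the constant. Next, we show that the Taylor bound $\sqrt D R^3$ on the maximal error over the concentration ellipsoid can be improved in order only when $D$ is even and $RD\to0$. Finally, for polynomials of degree $k\ge3$, assuming $k+2$ derivatives and $DR^{2k}\to\infty$, we compute the optimal root-mean-square error and find that the Taylor exponent cannot be improved.

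## 1 Introduction

A function is skew-symmetric if $f(x,y)=-f(y,x)$. Such functions record the preference for one option over another, or the advantage of one competitor over another, and Gaussian fields provide a standard random model for them [2, 3]. When the inputs are close together, $f$ is usually replaced by a quadratic. The result is a difference of ratings plus a bilinear term that accounts for all cycles [4].

Jeong and Strang [1] studied this replacement for block isotropic fields. They showed that the matrix of the bilinear term follows the Gaussian Skew-Symmetric Orthogonal Ensemble (GSOE). They also bounded the pointwise quantiles of the error over an ellipsoid, and deduced a bound for Gaussian inputs. Their bound is quadratic in the radius $R$ for small $R$, and Taylor's theorem sharpens it to $R^3$.

The coordinates used to describe the inputs are, however, a modeling choice. A model $q(\phi(x),\phi(y))$, with $q$ quadratic, has the same structure and the same number of attributes as the Taylor model. Embeddings that make a skew-symmetric function bilinear are developed in [5, 6, 7], where a truncated Schur decomposition gives the best approximation of each rank. The error of such a truncation depends on the spectrum. For smooth symmetric kernels in fixed dimension, the eigenvalues on a shrinking set scale as integer powers of its size [8]. Here the leading block is a GSOE matrix, which is nearly singular in high dimension, and the behavior is different.

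We prove matching upper and lower bounds on the error of the best quadratic in the best coordinates. Under the assumptions in the abstract, the orders in probability are:

| | Taylor bound | Optimal, $RD\ge1$ | Optimal, $RD\le1$, $D$ even | Optimal, $RD\le1$, $D$ odd |
|---|---|---|---|---|
| Root-mean-square error | $R^3$ | $R^{7/2}$ | $\sqrt D R^4$ | $R^3/\sqrt D$ |
| Maximal error | $\sqrt DR^3$ | $\sqrt DR^3$ | $D^{3/2}R^4$ | $\sqrt DR^3$ |

Our maximal error is the supremum of the error along the sample path. The dimension-free quantity in [1] is instead a supremum of pointwise quantiles.

The exponent $7/2$ has a simple explanation. The cubic terms can be cancelled by inverting the bilinear term, as in Bochner's normal coordinates for Kähler potentials [9]. Suppose that we leave the weakest fraction $\eta$ of its singular directions uninverted. The surviving cubic terms have mean square $\eta R^6$, and the inversion creates quartic terms with mean square $R^8/\eta$. These balance at $\eta=R$. Our lower bound shows that no other choice of coordinates does better.

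Section 2 fixes the setting. Section 3 derives the cubic expansion and a normal form. Section 4 treats Gaussian inputs. Section 5 treats the maximal error using the Borsuk–Ulam theorem, a standard tool for nonlinear widths [10]. Section 6 uses Warren's counting method [11] to show that, for smooth kernels in sufficiently high dimension, two is the only degree at which the root-mean-square exponent improves.

## 2 Preliminaries on Gaussian Fields and Random Matrices

### 2.1 Block Isotropic Gaussian Fields

**Assumption 1.** The function $h(\tau)=\int_0^\infty e^{-t\tau}\nu(dt)$ is nonconstant, where $\nu$ is a finite positive measure. We write $\mu_j=\int t^j\nu(dt)=|h^{(j)}(0)|$ and assume $\mu_4<\infty$.

**Definition 1 (Block Isotropic Field).** Let $u$ be a continuous centered Gaussian field on $\mathbb R^{2D}$ with covariance $h(\|p-p'\|^2)$, and let $f(x,y)=u(x,y)-u(y,x)$. By stationarity, we expand at the origin. We write $\tilde f_k$ for the mean-square Taylor polynomial of degree $k$. The Taylor terms of degree $a$ in $x$ and $b$ in $y$ are $u_{ab}$ and $f_{ab}$.

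**Notation 2 (Inputs).** The inputs are independent with law $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma$ has condition number at most $K$. By rotational invariance, we take $\Sigma$ diagonal. Set
$$R^2=\operatorname{tr}\Sigma,\qquad \Lambda=\frac{D}{R^2}\Sigma,\qquad \chi=\frac{\operatorname{tr}\Lambda^{-1}}{D}=\frac{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}}{D^2}\in[1,K].$$
We write $\|\cdot\|_\gamma$ for the norm in $L^2(\gamma)$ or $L^2(\gamma\otimes\gamma)$, and $B_R$ for the closed centered ball of radius $R$ in $\mathbb R^D$.

**Convention.** We fix $h$ and $K$ and consider an arbitrary sequence $(D,\Sigma)$ with $D\ge2$ and $R\to0$. Constants $C,c$ depend only on $h$, $K$ and the degree $k$. We write $X\lesssim Y$ if $X/Y$ is bounded in probability, and $X\asymp Y$ if also $Y\lesssim X$. Limits of random variables are in probability. Since these properties can be checked along subsequences, we pass to subsequences freely. Standard Gaussian inequalities can be found in [12].

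**Lemma 1 (Taylor Remainder).** We have $\mathbb E|f(p)-f(p')|^2\le C\|p-p'\|^2$. For $k\le3$,
$$\|f-\tilde f_k\|_\gamma\lesssim R^{k+1},\qquad \sup_{B_R\times B_R}|f-\tilde f_k|\lesssim\sqrt D R^{k+1}.$$

*Proof.* The spectral measure of $u$ is the $\nu$-mixture of $\mathcal N(0,2t\,\mathrm{Id})$. So $f$ is $C^4$ in mean square, and its derivatives of order $j\le4$ along unit vectors have variance at most $C\mu_j$. This gives the first claim, and Taylor's theorem gives the second. On $B_R\times B_R$, the remainder vanishes at the origin and is $CR^k$-Lipschitz in mean square. Sudakov–Fernique comparison with a linear Gaussian process gives the third. ∎

### 2.2 Small Singular Values of the GSOE

Let $G$ be a $D\times D$ skew-symmetric matrix with independent $\mathcal N(0,1/D)$ entries above the diagonal. Let $s_1\le\dots\le s_D$ be its singular values, and let $N(\eta)=\#\{i:s_i\le\eta\}$. The nonzero singular values occur in equal pairs, and $s_1=0$ for odd $D$.

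**Lemma 2.**

1. $\mathbb EN(\eta)\le\mathbf 1_{\{D\text{ odd}\}}+CD\eta$ for all $\eta>0$.
2. If $\eta\to0$ and $D\eta\to\infty$, then $N(\eta)/(D\eta)\to2/\pi$.
3. $s_2\lesssim1/D$. For even $D$, $\|G^{-1}\|_F\lesssim D$.

Appendix A derives these facts from the known eigenvalue density.

## 3 Local Approximation in Arbitrary Coordinates

### 3.1 Third-Order Taylor Approximation

**Lemma 3.** The cubic Taylor polynomial is
$$\tilde f_3(x,y)=r(x)-r(y)+x^{\mathsf T}Ay+T(x)\cdot y-T(y)\cdot x, \tag{1}$$
where $r(x)=g\cdot x+\frac12x^{\mathsf T}Sx+r_3(x)$, $r_3$ is a cubic form, and $g\sim\mathcal N(0,4\mu_1\mathrm{Id})$. The matrix $A=\sqrt{8\mu_2D}\,G$ is independent of $(r,T)$. Moreover,
$$T_i(x)=2\sqrt{\mu_3}\,x^{\mathsf T}M_ix,\qquad M_i=W_i+\zeta_i\mathrm{Id},$$
with independent standard normal variables $\zeta_i$ and GOE matrices $W_i$ of off-diagonal variance one. Each of $\|g\|$, $\|S\|$, $\|A\|$, $\sup_{B_1}|r_3|$ and $\sup_{B_1}\|T\|$ is $\lesssim\sqrt D$.

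*Proof.* Skew-symmetry gives the form (1). The law of $u$ is invariant under $x\mapsto-x$ and $y\mapsto-y$ separately, so terms $u_{ab}$ with different parity patterns are independent. In particular, $u_{11}$ is independent of the other terms of degree at most three, and $u_{21}$ is independent of $u_{12}$.

The terms of $e^{-t\|x-x'\|^2}$ of bidegrees $(1,1)$ and $(2,2)$ are $2t\,x\cdot x'$ and $t^2\big(2(x\cdot x')^2+\|x\|^2\|x'\|^2\big)$. The first gives the laws of $g$ and $A$, as in [1]. Together they show that $T(x)\cdot y=u_{21}(x,y)-u_{12}(y,x)$ has covariance
$$4\mu_3\big(2(x\cdot x')^2+\|x\|^2\|x'\|^2\big)\,y\cdot y',$$
as claimed. Each Taylor term is $C$-Lipschitz in mean square on $B_1\times B_1$, so Sudakov–Fernique gives the last assertion. ∎

**Lemma 4.** Let $\Gamma_{ij}=D^{-2}\operatorname{tr}(M_i\Lambda M_j\Lambda)$, and define $\Gamma'$ in the same way from the $W_i$. If $D\to\infty$, then $\|\Gamma'-\mathrm{Id}\|\to0$ and $\|\Gamma\|+\|\Gamma^{-1}\|\lesssim1$.

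*Proof.* For a unit vector $v$, the Gaussian matrix $\sum_iv_i\Lambda^{1/2}W_i\Lambda^{1/2}$ has a covariance operator of trace $D^2+\operatorname{tr}\Lambda^2$ and norm at most $2K^2$. By Hanson–Wright, for fixed $\eta\in(0,1)$ and large $D$, we have $\mathbb P(|v^{\mathsf T}\Gamma'v-1|>\eta)\le2e^{-c\eta^2D^2}$. A union bound over a $1/4$-net of size $9^D$ proves the first claim.

Next, $\|\zeta\|\lesssim\sqrt D$, and the vector $(\operatorname{tr}(W_i\Lambda^2))_i$ has norm $\lesssim D$. Hence $\Gamma-\Gamma'-D^{-2}\operatorname{tr}(\Lambda^2)\zeta\zeta^{\mathsf T}\to0$ in operator norm. The rank-one term is positive semidefinite with norm $\lesssim1$. ∎

### 3.2 Polynomial Models and Their Rank

**Definition 3 (Optimal Errors).** Let $\mathcal Q_k$ consist of all functions $q(\phi(x),\phi(y))$, where $q$ is a skew-symmetric polynomial of degree at most $k$ and $\phi:\mathbb R^D\to\mathbb R^D$ is Borel. With $\mathcal A=\{x:x^{\mathsf T}\Sigma^{-1}x\le D\}$, set
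$$e_k=\inf_{Q\in\mathcal Q_k}\|f-Q\|_\gamma,\qquad w=\inf_{Q\in\mathcal Q_2}\ \sup_{\mathcal A\times\mathcal A}|f-Q|.$$
The infima are taken separately for each realization of $f$.

*Remark.* Our results on $e_k$ also hold if $\phi$ must be a smooth diffeomorphism. The maps in our upper bounds lie in $L^{2k}(\gamma)$, where diffeomorphisms are dense for $D\ge2$ (compare [13]). Indeed, such a map can be approximated by one that is the identity outside a large ball and takes distinct constant values, inside the ball, on disjoint closed cubes that nearly fill it. A diffeomorphism supported in the ball can shrink each cube and move it next to its value.

Let $\mathcal L_j$ consist of all functions
$$\rho(x)-\rho(y)+\phi(x)^{\mathsf T}\Omega\,\phi(y),$$
where $\rho:\mathbb R^D\to\mathbb R$ and $\phi:\mathbb R^D\to\mathbb R^j$ are Borel and $\Omega$ is skew-symmetric. Then
$$\mathcal Q_1=\mathcal L_0,\qquad \mathcal L_{D-1}\subseteq\mathcal Q_2\subseteq\mathcal L_D. \tag{2}$$
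For the first inclusion, store $\rho$ in the last coordinate. For odd $D$ the three classes coincide, because $\Omega$ has even rank.

For a square-integrable kernel $F$, let $F^\circ$ be its integral operator compressed to the mean-zero functions. We list its singular values $\sigma_i$ in decreasing order. The next lemma is the function-space version of the Hodge–Schur truncation in [5, 6].

**Lemma 5.** For any input distribution, a square-integrable $Q\in\mathcal L_j$ satisfies $\operatorname{rank}Q^\circ\le j$. If $j$ is even and $F$ is skew-symmetric, the squared $L^2$ distance from $F$ to $\mathcal L_j$ is $\sum_{i>j}\sigma_i(F^\circ)^2$.

*Proof.* Choose $x_0$ with $Q(\cdot,x_0)\in L^2$. The kernel
$$Q(x,y)-Q(x,x_0)-Q(x_0,y)=(\phi(x)-\phi(x_0))^{\mathsf T}\Omega\,(\phi(y)-\phi(x_0))$$
is square-integrable, has rank at most $j$, and has the same compression as $Q$. The Eckart–Young theorem now gives the lower bound on the distance. For the upper bound, note that $F-F^\circ$ has the form $\rho(x)-\rho(y)$, and add to it the first $j/2$ blocks of the real Schur form of $F^\circ$. ∎

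### 3.3 A Normal Form in Even Dimension

**Proposition 6.** Suppose $D$ is even and $RD\to0$. With probability tending to one, there is $Q\in\mathcal Q_2$ such that
$$\|f-Q\|_\gamma\lesssim\sqrt DR^4,\qquad \sup_{B_R\times B_R}|f-Q|\lesssim D^{3/2}R^4.$$

*Proof.* By Lemma 1, it suffices to approximate $\tilde f_3$. By Lemma 2, $\|A^{-1}\|_F\lesssim\sqrt D$, and some unit vector $v$, depending only on $A$, satisfies $\|Av\|\lesssim D^{-1/2}$. Conditionally on the singular values of $A$, rotational invariance gives, for fixed vectors $p,p'$,
$$\mathbb E\|A^{-1}p\|^2=\frac{\|A^{-1}\|_F^2}{D}\|p\|^2,\qquad \mathbb E(p^{\mathsf T}A^{-1}p')^2\le\frac{2\|A^{-1}\|_F^2}{D^2}\|p\|^2\|p'\|^2. \tag{3}$$

*The bilinear term.* Let $\delta(x)=-A^{-1}T(x)$ and $\phi_0(x)=x+\delta(x)$. Then
$$\phi_0(x)^{\mathsf T}A\phi_0(y)=x^{\mathsf T}Ay+T(x)\cdot y-T(y)\cdot x+T(x)\cdot\delta(y).$$
Set $R_*=\sqrt{R/D}$, so that $R_*/R\to\infty$ and $DR_*\to0$. Uniformly in $x$, we have $\|\delta(x)\|\lesssim D\|x\|^2$. So $\|\delta(x)\|\le\|x\|$ on $B_{R_*}$ with probability tending to one.

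*The rating.* Define a symmetric matrix $S'$ by $z^{\mathsf T}S'z=\frac12z^{\mathsf T}Sz-g\cdot\delta(z)$, and let $\rho(z)=g\cdot z+z^{\mathsf T}S'z$. By (3), $\|A^{-1}g\|\lesssim\sqrt D$, so $\|S'\|\lesssim D$. The defect
$$d(x)=r(x)-\rho(\phi_0(x))=r_3(x)-2x^{\mathsf T}S'\delta(x)-\delta(x)^{\mathsf T}S'\delta(x)$$
satisfies, uniformly on $B_{R_*}$,
$$|d(x)|\lesssim|r_3(x)|+D\|x\|\|\delta(x)\|\lesssim D^2\|x\|^3.$$
The equation $\rho(\phi_0(x)+tv)=r(x)$ reads
$$t\,\big(g\cdot v+2v^{\mathsf T}S'\phi_0(x)\big)+t^2\,v^{\mathsf T}S'v=d(x).$$
Here $g\cdot v\sim\mathcal N(0,4\mu_1)$, while $v^{\mathsf T}S'\phi_0(x)$ and $d(x)\,v^{\mathsf T}S'v$ tend to zero uniformly on $B_{R_*}$. With probability tending to one, the quadratic formula therefore gives a continuous solution $t(x)$ with $|t(x)|\lesssim|d(x)|$.

*The error.* Put $\phi=\phi_0+tv$ on $B_{R_*}$, and $\phi=0$, $t=0$ elsewhere. Let $Q=\rho(\phi(x))-\rho(\phi(y))+\phi(x)^{\mathsf T}A\phi(y)$. On $B_{R_*}\times B_{R_*}$,
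$$Q-\tilde f_3=T(x)\cdot\delta(y)+t(x)\ell(y)-t(y)\ell(x),\qquad \ell(y)=v^{\mathsf T}A\phi_0(y).$$
Since $|\ell(y)|\lesssim\|y\|/\sqrt D$ there, the uniform bound follows.

Next, (3) and $\mathbb E\|T(x)\|^4\le CD^2\|x\|^8$ give $\|T(x)\cdot\delta(y)\|_\gamma\lesssim\sqrt DR^4$ and $\|t\|_\gamma\lesssim D^{3/2}R^3$. Since $\ell(y)=v^{\mathsf T}Ay-v\cdot T(y)$ and $v$ is independent of $T$, we have $\|\ell\|_\gamma\lesssim R/D+R^2\lesssim R/D$. This proves the $L^2$ bound on $B_{R_*}\times B_{R_*}$.

Finally, a chi-squared tail bound gives $\gamma(B_{R_*}^c)\le e^{-c/R}$. Both $\sup|Q|$ and the $L^4(\gamma\otimes\gamma)$ norm of $\tilde f_3$ are $\lesssim1$. So the remaining inputs contribute $o(R^4)$. ∎

## 4 Optimal Error for Randomly Distributed Inputs

### 4.1 Spectrum of the Cubic Approximation

Set
$$\alpha=\sqrt{\frac{8\mu_2}{D}}\,R^2,\qquad \epsilon=\sqrt{\frac{\mu_3}{\mu_2}}\,R,\qquad H=\begin{pmatrix}G&-\epsilon\,\mathrm{Id}\\ \epsilon\,\mathrm{Id}&0\end{pmatrix},\qquad \psi(s)=\frac{\sqrt{s^2+4}-s}{2}.$$
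Note that $\alpha\epsilon\asymp R^3/\sqrt D$, and that $(1+s)^{-1}\le\psi(s)\le\min(1,1/s)$ for $s\ge0$.

**Lemma 7.** For $1\le i\le D$,
$$\sigma_{D+i}(H)=\epsilon\,\psi(s_i/\epsilon),\qquad \sigma_{D+1-i}(H)=\epsilon/\psi(s_i/\epsilon)\le\epsilon+s_i. \tag{4}$$
When $\Gamma$ is invertible, the nonzero singular values of $\tilde f_3^\circ$ are those of $\alpha LHL$, where $L=\operatorname{diag}(\Lambda^{1/2},\Gamma^{1/2})$. In particular, if $D\to\infty$, then $\sigma_i(\tilde f_3^\circ)\asymp\alpha\sigma_i(H)$ uniformly in $i\le2D$.

*Proof.* Diagonalizing the Hermitian matrix $\mathrm iG$ splits $\mathrm iH$ into $2\times2$ blocks. An eigenvalue $\lambda$ of $\mathrm iG$ produces the eigenvalues $(\lambda\pm\sqrt{\lambda^2+4\epsilon^2})/2$, which proves (4).

Under $\gamma$, the covariance matrix of $T(x)$ is $8\mu_3R^4\Gamma$. So the coordinates of $\Sigma^{-1/2}x$ and $(8\mu_3R^4\Gamma)^{-1/2}\big(T(x)-\int T\,d\gamma\big)$ are $2D$ orthonormal mean-zero functions. By (1), they span the range of $\tilde f_3^\circ$, whose matrix in this basis is $\alpha LHL$. Lemma 4 gives the last claim. ∎

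*Remark.* The off-diagonal blocks have Frobenius norm $\asymp R^3$ as $D\to\infty$, and their kernels are orthogonal to all quadratic polynomials. So no quadratic in the original coordinates improves on $R^3$.

### 4.2 The Error in High Dimension

**Theorem 8.** Under Assumption 1, suppose that $\Sigma$ has bounded condition number, $R\to0$ and $RD\to\infty$. Then
$$\frac{\sqrt\chi\;e_2^2}{R^7}\longrightarrow\frac{64}{3\pi}\,\frac{|h'''(0)|^{3/2}}{h''(0)^{1/2}}.$$

*Proof.* *Reduction.* We may assume that $\chi$ converges. By (4) and Lemma 2, $\sigma_{D-1}(H)\lesssim\epsilon$. Then (2) and Lemmas 1, 5 and 7 give
$$\Big|e_2-\Big(\sum_{i>D}\sigma_i(\tilde f_3^\circ)^2\Big)^{1/2}\Big|\lesssim R^4+R^3/\sqrt D=o(R^{7/2}).$$
The contribution of $\zeta$ to $\tilde f_3^\circ$ is a constant times the antisymmetrization of $(\|x\|^2-R^2)\,\zeta\cdot y$. Its norm is $\lesssim R^3/\sqrt D$, so we may delete it. This replaces $\Gamma$ by $\Gamma'$. By Lemma 4, replacing $\Gamma'$ by $\mathrm{Id}$ multiplies the singular values by factors that tend to one uniformly. It remains to study
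$$H'=\operatorname{diag}(\Lambda^{1/2},\mathrm{Id})\,H\operatorname{diag}(\Lambda^{1/2},\mathrm{Id}).$$

*Counting singular values.* Fix $t>0$ and let $n(t)=\#\{i:\sigma_i(H')>\epsilon t\}$. Let $n_+$ denote the number of positive eigenvalues. The spectrum of $\mathrm iH'$ is symmetric, so Sylvester's law of inertia gives
$$n(t)=2n_+\begin{pmatrix}\mathrm iG-\epsilon t\Lambda^{-1}&-\mathrm i\epsilon\,\mathrm{Id}\\ \mathrm i\epsilon\,\mathrm{Id}&-\epsilon t\,\mathrm{Id}\end{pmatrix}=2n_+\big(\mathrm iG+\epsilon(t^{-1}\mathrm{Id}-t\Lambda^{-1})\big). \tag{5}$$
The second equality takes the Schur complement of the negative definite lower block.

Let $V$ be the span of the singular vectors of $G$ with $s_i\le\sqrt\epsilon$. Then $\dim V/D\to0$ by Lemma 2, and $V$ is uniformly distributed given its dimension. Concentration on the sphere and a net of the unit sphere of $V$ show that the compression of $\Lambda^{-1}-\chi\,\mathrm{Id}$ to $V$ tends to zero in operator norm.

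On $V^\perp$, the last matrix in (5) is an $O(\epsilon)$ perturbation of $\mathrm iG|_{V^\perp}$. For small $\epsilon$, exactly half of its eigenvalues are therefore positive, and its inverse has norm at most $2/\sqrt\epsilon$. Eliminating this block changes the block on $V$ by $O(\epsilon^{3/2})$. Hence
$$n(t)-D=2n_+\big(\mathrm iG|_V+\epsilon(t^{-1}-\chi t)\mathrm{Id}+\epsilon E\big)-\dim V,$$
where $\|E\|\to0$. For fixed $d\ne0$ and small $\epsilon$, symmetry of the spectrum gives, almost surely,
$$2n_+(\mathrm iG|_V+\epsilon d\,\mathrm{Id})-\dim V=\operatorname{sign}(d)\,N(\epsilon|d|).$$
Take $d$ slightly above and below $t^{-1}-\chi t$. Monotonicity of $n_+$ and Lemma 2 yield
$$\frac{n(t)-D}{D\epsilon}-\frac2\pi\Big(\frac1t-\chi t\Big)\longrightarrow0. \tag{6}$$

*Integration.* We have
$$\sum_{i>D}\sigma_i(H')^2=\epsilon^2\int_0^\infty2t\,(n(t)-D)_+\,dt.$$
Since $\sigma_i(H')\le K\sigma_i(H)$, (4) implies $(n(t)-D)_+\le\mathbf 1_{\{t\le K\}}N(K\epsilon/t)$. The integral over $[0,t_0]$ thus has expectation at most $t_0^2+Ct_0D\epsilon$. On $[t_0,K]$, the convergence in (6) is uniform because $n$ is monotone. Letting $t_0\to0$, we find that the sum is asymptotic to
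$$D\epsilon^3\cdot\frac4\pi\int_0^{1/\sqrt\chi}(1-\chi t^2)\,dt=\frac{8D\epsilon^3}{3\pi\sqrt\chi}.$$
Multiplying by $\alpha^2=8\mu_2R^4/D$ completes the proof. ∎

The upper bound uses only the derivatives of $f$ up to order three at one point. Knowing the rest of the sample path does not improve even the constant.

### 4.3 The Error in Every Dimension

**Lemma 9.** Fix $D\ge2$, and give $B_R$ the uniform probability measure. The $L^2$ distance from $f$ to $\mathcal L_D$ is $\gtrsim R^3$ for odd $D$ and $\gtrsim R^4$ for even $D$.

*Proof.* Let $n$ be the even number among $D+1$ and $D+2$. Let $p_1,\dots,p_n$ be the first $n$ of
$$x_1,\ \dots,\ x_D,\ x_1x_2,\ x_1^2-x_2^2,$$
normalized in $L^2(B_1)$, and let $d_i=\deg p_i$. These functions are orthonormal, and each is orthogonal to all polynomials of lower degree. Define the skew-symmetric matrix
$$X_{ij}=\iint_{B_1\times B_1}f(Rx,Ry)\,p_i(x)p_j(y),$$
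using normalized measure. By Lemma 5, the distance is at least $\sigma_n(X)$.

By Taylor's theorem, $R^{-d_i-d_j}X_{ij}\to X^0_{ij}=\iint f_{d_id_j}(x,y)\,p_i(x)p_j(y)$. The Pfaffian of $X^0$ is a polynomial in the Taylor coefficients of $u$. It is not the zero polynomial, since $u=\frac12\sum\Omega_{ij}p_i(x)p_j(y)$ gives $X^0=\Omega$ for any skew-symmetric $\Omega$. The coefficients have a nondegenerate Gaussian law, because the spectral measure has an absolutely continuous part. So $\operatorname{Pf}X^0\ne0$ almost surely, and $|\operatorname{Pf}X|\asymp R^{\sum d_i}=R^{2n-D}$. Since $\|X\|\lesssim R^2$,
$$\sigma_n(X)\ge|\operatorname{Pf}X|\,/\,\|X\|^{n/2-1}\gtrsim R^{n-D+2}.\qquad∎$$

**Theorem 10.** Under Assumption 1, along any sequence with $D\ge2$, bounded condition number and $R\to0$,
$$e_2\asymp\begin{cases}\min\big(R^{7/2},\ \sqrt D\,R^4\big),&D\text{ even},\\[2pt] \max\big(R^{7/2},\ R^3/\sqrt D\big),&D\text{ odd}.\end{cases}$$

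*Proof.* Theorem 8 covers $RD\to\infty$. If $D$ is fixed, $\gamma$ dominates a constant multiple of the uniform law on $B_R$. Lemma 9 then gives the lower bounds, and Lemma 1 and Proposition 6 give the upper bounds.

It remains to consider $D\to\infty$ with $RD\to\theta<\infty$. The claimed orders are then much larger than $R^4$, so we may replace $f$ by $\tilde f_3$ and use (2) with Lemmas 5 and 7. Let $\Psi=\sum_i\psi(s_i/\epsilon)^2$. By Lemma 2,
$$\mathbb E\Psi\le\int_0^12t\,\mathbb EN(\epsilon/t)\,dt\le1+CD\epsilon,$$
so $\Psi\lesssim1$.

For odd $D$, we have $s_1=0$, and the squared distance is $\asymp\alpha^2\epsilon^2(1+\Psi)\asymp R^6/D$.

For even $D$, the distance is at least
$$\sigma_{D+1}(\tilde f_3^\circ)\gtrsim\frac{\alpha\epsilon}{1+s_1/\epsilon}\gtrsim\sqrt DR^4.$$
If $\theta=0$, Proposition 6 matches this bound. If $\theta>0$, the squared distance to $\mathcal L_{D-2}$ is $\lesssim\alpha^2\big(\epsilon^2\Psi+2(\epsilon+s_2)^2\big)\lesssim R^6/D\asymp DR^8$. ∎

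## 5 Optimal Maximal Error over an Ellipsoidal Region

The gain in Theorem 8 comes from confining the cubic error to a small fraction of the directions. Worst-case inputs can find those directions. The following deterministic bound shows that this obstruction applies to every $\phi$.

**Lemma 11.** Let $\sigma$ be the smallest singular value of $A$, and suppose that $\kappa=\min_{\|v\|=1}\max_{\|y\|=1}|v\cdot T(y)|$ is positive. Every $Q\in\mathcal L_D$ satisfies
$$\Delta:=\sup_{B_R\times B_R}|\tilde f_3-Q|\ \ge\ \frac{\kappa R^3}{6\,\big(1+\sigma/(\kappa R)\big)}.$$

*Proof.* We may assume that $\phi$ is continuous. To see this, take a continuous partition of unity $(\omega_i)$ subordinate to small balls around finitely many points $x_i\in B_R$. The function $\sum_{i,j}\omega_i(x)\omega_j(y)Q(x_i,x_j)$ belongs to $\mathcal L_D$, with coordinate map $\sum_i\omega_i\phi(x_i)$. By uniform continuity of $\tilde f_3$, its error exceeds $\Delta$ by an arbitrarily small amount at most.

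Choose a unit vector $v$ with $\|Av\|=\sigma$, and $x_0\in B_R$ with $|v\cdot T(x_0)|\ge\kappa R^2$. Writing $[x]$ for a point mass, define
$$m_{x,t}=\tfrac12\big([x]-[-x]\big)+t\big(\tfrac12[x_0]+\tfrac12[-x_0]-[0]\big)$$
for $(x,t)$ on the boundary of $B_R\times[-1,1]$. This signed measure has mass zero and total variation at most three. The map $(x,t)\mapsto\int\phi\,dm_{x,t}$ is continuous and odd, and sends a $D$-sphere to $\mathbb R^D$. By the Borsuk–Ulam theorem, it vanishes at some $(x,t)$.

At that point, $\int Q(\cdot,y)\,dm_{x,t}$ does not depend on $y$. Integrating (1), we conclude that
$$y\longmapsto x^{\mathsf T}Ay+t\,T(x_0)\cdot y-x\cdot T(y)$$
stays within $3\Delta$ of a constant on $B_R$. Comparing its even part with its value at zero gives $\kappa R^2\|x\|\le6\Delta$. Evaluating its odd part at $y=Rv$ gives
$$|t|\,\kappa R^3\le3\Delta+R\sigma\|x\|\le3\Delta+\frac{6\Delta\sigma}{\kappa R}.$$
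Either $\|x\|=R$ or $|t|=1$, and the claim follows in both cases. ∎

**Theorem 12.** Under the assumptions of Theorem 10,
$$w\asymp\begin{cases}\sqrt D\,R^3\min(1,RD),&D\text{ even},\\[2pt] \sqrt D\,R^3,&D\text{ odd}.\end{cases}$$

*Proof.* Since $B_{R/\sqrt K}\subseteq\mathcal A\subseteq B_{R\sqrt K}$, we may take $\Lambda=\mathrm{Id}$ and $\mathcal A=B_R$. Lemma 1 and Proposition 6 give the upper bounds. For fixed $D$, Lemma 9 gives the lower bounds.

Suppose $D\to\infty$. By Lemma 4,
$$\kappa=2\sqrt{\mu_3}\min_{\|v\|=1}\Big\|\sum_iv_iM_i\Big\|\ge\frac{2\sqrt{\mu_3}}{\sqrt D}\min_{\|v\|=1}\Big\|\sum_iv_iM_i\Big\|_F\gtrsim\sqrt D.$$
Also, $\sigma=0$ for odd $D$, and $\sigma\lesssim D^{-1/2}$ for even $D$. Lemma 11 gives the claimed lower bounds for $\tilde f_3$. They exceed the order $\sqrt DR^4$ of the Taylor remainder by a factor of at least $\min(1/R,D)\to\infty$, so they also hold for $f$. ∎

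## 6 Optimal Error for Polynomials of Other Degrees

For $k=1$, Lemma 5 gives $e_1=\|f^\circ\|_\gamma$, the size of the cyclic component studied in [4]. By Lemma 1, it differs from $\alpha\|\Lambda^{1/2}G\Lambda^{1/2}\|_F$ by $\lesssim R^3$. So $e_1^2/R^4\to8\mu_2$ as $D\to\infty$, and the Taylor exponent is optimal. Higher degrees require a different argument.

**Theorem 13.** Fix $k\ge3$. Under Assumption 1, suppose that $\mu_{k+2}<\infty$, $\Sigma$ has bounded condition number, $R\to0$ and $DR^{2k}\to\infty$. Then
$$\frac{e_k^2}{R^{2k+2}}\longrightarrow C_k:=\frac{2^{k+2}\,(2^{k+1}-2k-4)}{(k+1)!}\,|h^{(k+1)}(0)|>0.$$

*Proof.* *Reduction to spheres.* Let $\hat x\in\mathbb R^{D-1}$ be obtained from $x$ by dropping the last coordinate and rescaling to length $R$. The last coordinate has variance at most $CR^2/D$, and the squared length of the others has variance at most $CR^4/D$. Hence $\int\|x-(\hat x,0)\|^2d\gamma\le CR^2/D$. By Lemma 1, replacing $f$ by $\hat f(x,y)=f((\hat x,0),(\hat y,0))$ costs $\lesssim R/\sqrt D=o(R^{k+1})$.

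On the product of these spheres, the covariance of $u$ is
$$\sum_{a,b\ge0}c_{ab}\,(x\cdot x')^a(y\cdot y')^b,\qquad c_{ab}=\frac{2^{a+b}}{a!\,b!}\int t^{a+b}e^{-4R^2t}\nu(dt).$$
So we may take $u=\sum U_{ab}$, where the $U_{ab}$ are independent Gaussian polynomials of bidegree $(a,b)$ with independent monomial coefficients. Put $F_{ab}(x,y)=U_{ab}(x,y)-U_{ba}(y,x)$. By a Poisson tail bound, the terms with $a+b\ge k+2$ have total variance at most $C\mu_{k+2}R^{2k+4}$.

Let $Z$ be the sum of the $F_{ab}$ with $a+b=k+1$ and $a,b\ge2$. Let
$$Y(x,y)=\sum_{I,J}\beta_{IJ}\,x^Iy^J$$
be its square-free part, where $I,J$ are index sets and $x^I=\prod_{i\in I}x_i$. In $\gamma$-norms, these polynomials are evaluated at $(\hat x,\hat y)$. The coefficients satisfy $\beta_{IJ}=-\beta_{JI}$ and are otherwise independent, with variance $2c_{ab}\,a!\,b!$ for $I\ne J$. Moreover, $Y$ is independent of $\hat f-Y$ and of $Z-Y$.

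By sign symmetry, the functions $\hat x^I$ are orthogonal. Comparison with the uniform law on the sphere gives $m_I:=\|\hat x^I\|_\gamma^2\le(CR^2/D)^{|I|}$ and $\int\sum_i\hat x_i^4\,d\gamma\le CR^4/D$. Thus $a!\sum_{|I|=a}m_I=R^{2a}(1-O(1/D))$. Since $2\sum_{a=2}^{k-1}c_{a,k+1-a}\to C_k$, Chebyshev's inequality applied to $\|Y\|_\gamma^2=\sum\beta_{IJ}^2m_Im_J$ gives the first limit in
$$\|Y\|_\gamma^2/R^{2k+2}\to C_k,\qquad \|Z-Y\|_\gamma/R^{k+1}\to0. \tag{7}$$
For the second, on the spheres $\mathbb EZ(x,y)^2=2\sum_{a=2}^{k-1}c_{a,k+1-a}\big(R^{2k+2}-(x\cdot y)^{k+1}\big)$. So $\mathbb E\|Z\|_\gamma^2-\mathbb E\|Y\|_\gamma^2=o(R^{2k+2})$.

*Upper bound.* In this step, write $F_{11}=x^{\mathsf T}Ay$ and $F_{k1}=T(x)\cdot y$. Let $P'$ be the sum of the $F_{ab}$ with $a,b\ge1$ and $3\le a+b\le k$, and let $P=F_{11}+P'$. Then $A,T,P'$ are independent, $A$ is a scaled GSOE matrix, and the coordinates of $T$ are independent copies of a Gaussian form of degree $k$.

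Fix $\eta>0$. Let $\Pi$ project onto the singular directions of $A$ with normalized singular value $s_i\le\eta$. Let $A^+$ vanish on these directions and invert $A$ on the others, and set $\delta=-A^+T$. Then
$$\begin{aligned}&P(x+\delta(x),y+\delta(y))-(P+F_{k1}+F_{1k})(x,y)\\&\quad=\big[T(y)\cdot\Pi x-T(x)\cdot\Pi y\big]-T(x)^{\mathsf T}A^+T(y)+\big[P'(x+\delta(x),y+\delta(y))-P'(x,y)\big].\end{aligned}$$
For $\|x\|=\|y\|=R$, we bound the second moments of the three terms.

- The first is at most $C(\eta+1/D)R^{2k+2}$, by Lemma 2 and rotational invariance.
- The second is at most $CR^{4k}\,\mathbb E\|A^+\|_F^2\le CR^{4k}/\eta^2$. Here we write $T(y)$ as a multiple of $T(x)$ plus an independent vector, and use the skew-symmetry of $A^+$.
- The third is $O_\eta(R^{2k+4})$. Indeed, $\|\delta\|$ is $O(R^k/\eta)$ in every $L^p$ with $p<\infty$. The polynomial $P'$ is independent of $\delta$ and is $C(\varrho^2+\varrho^{k-1})$-Lipschitz in mean square on a ball of radius $\varrho$.

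Use $\hat x+\delta(\hat x)$ as the first $D-1$ coordinates of $\phi$, and store the rating $\sum_{a\le k+1}F_{a0}(\hat x)$ in the last. Let $q$ be $P$ plus the difference of the last coordinates. The error is at most $\|Z\|_\gamma$ plus a term with second moment at most $(C\eta+o(1))R^{2k+2}$. Now use (7) and let $\eta\to0$.

*Lower bound.* For a square-integrable $Q\in\mathcal Q_k$, let $V=Q-(\hat f-Y)$. Then
$$\|\hat f-Q\|_\gamma^2=\|Y\|_\gamma^2-\big(2\langle Y,V\rangle_\gamma-\|V\|_\gamma^2\big).$$
Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently from $\gamma$, with $n=D^{k-1}$. Let $\mathbf Y,\mathbf V\in\mathbb R^{n^2}$ list the values of $Y$ and $V$ at the pairs $(x_i,y_j)$.

The vector $\mathbf V$ is a polynomial of degree at most $k+1$ in the values $\phi(x_i),\phi(y_j)$ and the coefficients of $q$. These are $p\le2nD+(2D+1)^k\le CD^k$ parameters. Let $\mathcal C$ be the image of this polynomial map, which does not depend on $Y$. Simultaneously for all $Q$,
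$$2\langle Y,V\rangle_\gamma-\|V\|_\gamma^2=\frac{\mathbb E_{x,y}\big[2\,\mathbf Y\cdot\mathbf V-\|\mathbf V\|^2\big]}{n^2}\le\Theta:=\frac1{n^2}\,\mathbb E_{x,y}\sup_{z\in\mathcal C\setminus\{0\}}\frac{(\mathbf Y\cdot z)^2}{\|z\|^2}.$$

Given the sample points and $\hat f-Y$, the vector $\mathbf Y$ is centered Gaussian. Its covariance $\Xi$ satisfies
$$\|\Xi\|\le C\sum_{a=2}^{k-1}\|\Phi^x_a\|^2\,\|\Phi^y_{k+1-a}\|^2,\qquad \Phi_a^x=(\hat x_i^I)_{i\le n,\ |I|=a}.$$
For independent vectors $v_i\in\mathbb R^m$ with $\|v_i\|^2\le b$, the matrix Chernoff inequality [14, Theorem 5.1.1] gives $\mathbb E\|\sum v_iv_i^{\mathsf T}\|\le2\|\sum\mathbb Ev_iv_i^{\mathsf T}\|+b\log m$. Since $n\ge D^a$,
$$\mathbb E\|\Phi_a^x\|^2\le CR^{2a}\,nD^{-a}\log D.$$
Lemma 14 in Appendix B now yields
$$\mathbb E\Theta\le\frac{Cp\log D}{n^2}\,\mathbb E\|\Xi\|\le CR^{2k+2}\,\frac{\log^3D}{D}.$$
Together with (7), this proves the lower bound. ∎

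### Example: Squared Exponential Kernel

Let $h(\tau)=e^{-\tau/l^2}$ and $\Sigma=\lambda\,\mathrm{Id}$, so that $R^2=D\lambda$. If $R\to0$ and $DR^6\to\infty$, then
$$e_1^2\sim8\,(R/l)^4,\qquad e_2^2\sim\frac{64}{3\pi}\,(R/l)^7,\qquad e_3^2\sim8\,(R/l)^8.$$
In this regime, the best quadratic reaches an error $b$ at $\lambda\asymp l^2b^{4/7}/D$, compared with $l^2b^{2/3}/D$ in the original coordinates. Optimal coordinates improve the dependence on the tolerance, but the factor $1/D$ found in [1] remains.

## 7 Conclusion

For smooth completely monotone kernels and small, well-conditioned input distributions, we have determined the order of the best quadratic approximation in arbitrary coordinates, in every dimension $D\ge2$. The small singular values of the GSOE block govern the answer. Below the scale $R=1/D$, the order depends on the parity of $D$. Above it, the root-mean-square error improves from $R^3$ to $R^{7/2}$, while the order of the maximal error does not improve. We have not determined the constants for the maximal error, or treated unbounded condition numbers or degrees $k\ge3$ in fixed dimension.

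## References

1. M. Jeong and A. Strang. On the local structure and approximation stability of block isotropic Gaussian fields. arXiv:2512.14857, 2025.
2. W. Chu and Z. Ghahramani. Preference learning with Gaussian processes. *ICML*, 2005.
3. J. Richland and A. Strang. Shared-endpoint correlations and hierarchy in random flows on graphs. Preprint, 2024.
4. C. Cebra and A. Strang. Similarity suppresses cyclicity: why similar competitors form hierarchies. arXiv:2205.08015, 2022.
5. D. Balduzzi, K. Tuyls, J. Perolat and T. Graepel. Re-evaluating evaluation. *NeurIPS*, 2018.
6. A. Strang, D. Sewell, A. Kim, K. Alcedo and D. Rosenbluth. Principal trade-off analysis. arXiv:2206.07520, 2022.
7. P. Lechon-Alonso et al. Disc game dynamics: a latent space perspective on selection and learning in games. arXiv:2511.19346, 2025.
8. S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067, 2019.
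9. S. Bochner. Curvature in Hermitian metric. *Bull. Amer. Math. Soc.* 53, 1947.
10. R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
11. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
12. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
13. Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var.* 16, 2003.
14. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
15. M. L. Mehta and N. Rosenzweig. Distribution laws for the roots of a random antisymmetric Hermitian matrix. *Nuclear Phys. A* 109, 1968.
16. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
17. N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.

## Appendix A: Proof of Lemma 2

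By [15], the positive eigenvalues of $\mathrm i\sqrt{D/2}\,G$ form a determinantal process on $(0,\infty)$ with kernel
$$\mathsf K(x,y)+(-1)^D\,\mathsf K(x,-y),\qquad \mathsf K(x,y)=\sum_{j=0}^{D-1}\varphi_j(x)\varphi_j(y),$$
where the $\varphi_j$ are the orthonormal Hermite functions for the weight $e^{-x^2}$. Thus $N(\eta)-\mathbf 1_{\{D\text{ odd}\}}$ is twice the number of points in $(0,\eta\sqrt{D/2}\,]$.

Uniformly for $|x|\le\sqrt{D/2}$, the Plancherel–Rotach asymptotics [16] give
$$\mathsf K(x,x)\sim\frac{\sqrt{2D-x^2}}{\pi},\qquad |\varphi_D(x)|+|\varphi_{D-1}(x)|\le CD^{-1/4}.$$
The Cauchy–Schwarz inequality and the Christoffel–Darboux formula then give $|\mathsf K(x,-x)|\le C\min(\sqrt D,1/|x|)$.

Integrating proves part 1 for $\eta\le1$, and the case $\eta>1$ is trivial. In the regime of part 2, the reflected term contributes $O(\log(D\eta))$, so $\mathbb EN(\eta)\sim2D\eta/\pi$. For a determinantal process with a symmetric kernel, the variance of a count is at most its mean. This proves part 2.

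If $Ds_2$ were not bounded in probability, some subsequence would have $\eta\to0$, $D\eta\to\infty$ and $\mathbb P(N(\eta)<2)$ bounded away from zero. This contradicts part 2. Finally, for even $D$ and $b>0$, part 1 gives $\mathbb P(s_1\le b/D)\le Cb$ and
$$\mathbb E\sum_{s_i>b/D}s_i^{-2}\le\int_{b/D}^\infty2\eta^{-3}\,\mathbb EN(\eta)\,d\eta\le\frac{CD^2}{b}.$$
Markov's inequality yields $\|G^{-1}\|_F\lesssim D$. ∎

## Appendix B: Gaussian Correlation with a Polynomial Image

**Lemma 14.** Let $m\ge2$, and let $\mathcal C\subseteq\mathbb R^m$ be the image of $\mathbb R^p$ under a nonzero polynomial map of degree at most $d$. If $\mathbf Y\sim\mathcal N(0,\Xi)$, then
$$\mathbb E\sup_{z\in\mathcal C\setminus\{0\}}\frac{(\mathbf Y\cdot z)^2}{\|z\|^2}\le C(d)\,\|\Xi\|\,p\log m.$$

*Proof.* Since $\mathbb E\|\mathbf Y\|^2\le m\|\Xi\|$, we may assume $p\le m$. Warren's theorem [11], in the form given in [17], states that $n\ge p$ real polynomials of degree at most $d'$ in $p$ variables have at most $(8ed'n/p)^p$ sign patterns in $\{-,0,+\}^n$. Apply it to the polynomials $z_i$ and $m^2z_i^2-j^2\|z\|^2$, for $1\le i,j\le m$.

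A sign pattern determines every coordinate of $z/\|z\|$ to within $1/m$. So these unit vectors have an $m^{-1/2}$-net $\mathcal S$ with $\log|\mathcal S|\le C(d)\,p\log m$. The supremum is at most
$$2\max_{z\in\mathcal S}(\mathbf Y\cdot z)^2+2\|\mathbf Y\|^2/m,$$
whose expectation is at most $C\|\Xi\|\log(2|\mathcal S|)$. ∎
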